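# The convergence rate of the MLE under a Gamma mixture model with a structural shape parameter and a growing order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gamma mixtures whose components share one shape parameter are a common model for positive heterogeneous data. He and Chen proved that the maximum likelihood estimator (MLE) is strongly consistent when the true mixture is finite and the fitted order $m$ is fixed. We allow any compactly supported true mixing distribution and any order $m<n$, and we determine how the error depends on $m$. If $r_*$ is the true shape and $m$ is a fixed fraction of $M_n=(\log n)^2/(4\pi^2r_*)$, the MLE overestimates $r_*$ by $n^{-1/2}\exp(\pi\sqrt{r_*m})$, with upper and lower bounds that agree up to powers of $\log n$. When the true mixture is finite, the squared Wasserstein error of the mixing distribution has the same size. For a fixed order at least the true one, both errors are at most $n^{-1/2}$ times a power of $\log n$. Strong consistency persists up to order $M_n$, and beyond it the fitted shape tends to infinity. We locate this transition to within $\log n\,\log\log n$.

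## 1. Introduction

A population of positive measurements, such as incomes or insurance claims, often consists of groups that differ mainly in scale. A natural model for it is the mixture
$$
p_{r,G}(x)=\int f(x;r,\lambda)\,dG(\lambda),\qquad f(x;r,\lambda)=\frac{\lambda^rx^{r-1}e^{-\lambda x}}{\Gamma(r)},\qquad x>0 .
$$
The mixing distribution $G$ governs the rate $\lambda$, which is the reciprocal of the scale. The shape $r$ is common to all components and is called structural. The model has order $m$ when $G$ is restricted to at most $m$ support points.

The consistency theory of the MLE in mixtures goes back to Kiefer and Wolfowitz (1956). If every Gamma component has its own shape, the likelihood is unbounded, and Chen, Li and Tan (2016) restored consistency with a penalty. A structural parameter can make the penalty unnecessary; see Chen (2017) for normal mixtures and Liu et al. (2019) for location-scale mixtures. He and Chen (2022a) proved that the unrestricted MLE of $(r,G)$ in the model above is strongly consistent when $m$ is fixed and at least the true order. He and Chen (2022b) treated a structural scale.

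Rates at a fixed order were studied by Chen (1995), Heinrich and Kahn (2018) and, for Gamma mixtures with free shapes, Ho and Nguyen (2016). Le et al. (2026) obtained limit laws for the overfitted MLE on a compact parameter space. For growing orders, Genovese and Wasserman (2000) gave rates for the density in normal mixtures. Bariletto et al. (2026) gave posterior rates for a shared scale in infinite location mixtures with bounded parameters. These results do not tell us what happens to the unrestricted Gamma MLE when $m$ grows. The difficulty is that a Gamma density of shape $r$ is itself a mixture of Gamma densities of any larger shape, so identifiability is lost in the limit (see Kim, 2026, Lemma 5.1).

This paper quantifies that loss. Let the true shape be $r_*$, and let the true mixing distribution have compact, possibly infinite, support. If
$$
m_n\sim\beta\,\frac{(\log n)^2}{4\pi^2r_*},\qquad 0<\beta<1,
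$$
we prove that
$$
\hat r-r_*=\frac{\exp(\pi\sqrt{r_*m_n})}{\sqrt n}\,(\log n)^{O_p(1)}=n^{-(1-\sqrt\beta)/2+o_p(1)} .
$$
The MLE is strongly consistent for $\beta<1$, whereas $\hat r\to\infty$ for $\beta>1$. The full statement, Theorem 4.1, also covers smaller orders. It contains the theorem of He and Chen (2022a) and adds an almost sure rate to it.

Several of our tools come from approximation theory. Root-exponential lower bounds based on Blaschke products go back to Newman (1964) and, for quadrature, to Andersson (1980). Rational Gauss rules are classical (Gautschi, 2004). Koyama (2023) and the preprint *Sharp Gaussian approximation on the line* (2026) approximate Laplace transforms by positive exponential sums, and Ma, Wu and Yang (2024) study approximation by finite normal mixtures. Approximation bounds show which wrong shapes can imitate the truth. We must show in addition that the likelihood selects such a shape.

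Section 2 collects properties of the model. Section 3 proves three lemmas that confine the fitted shape from above and below. Section 4 states and proves the main theorem, and Section 5 discusses it.

## 2. Properties of Gamma mixtures with a common shape

### 2.1 Preparation

Let $X_1,X_2,\dots$ be IID with density $p_*=p_{r_*,G_*}$. Throughout, $G_*$ has compact support in $(0,\infty)$, consisting of $m_*\le\infty$ points. Let $\mathbb G_m$ be the set of distributions on $(0,\infty)$ with at most $m$ support points, and put $\ell_n(p)=\sum_{i\le n}\log p(X_i)$. Given a deterministic order $1\le m_n<n$, an MLE $(\hat r,\hat G)$ is any maximizer of $\ell_n(p_{r,G})$ over $(0,\infty)\times\mathbb G_{m_n}$. We write $\hat p=p_{\hat r,\hat G}$.

The problem is scale equivariant, so we assume $\operatorname{supp}G_*\subset[\lambda_0,1/2]$ with $\lambda_0>0$. Positive constants $c,C$ may change from line to line. They depend only on $(r_*,G_*)$ and on parameters declared fixed. We put $L=\log n$, and
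$$u\lesssim v\quad\text{means}\quad u\le L^Cv\ \text{ for all large }n.$$
Note that
$$
c\,x^{r_*-1}e^{-x/2}\le p_*(x)\le Cx^{r_*-1}e^{-\lambda_0x}. \tag{2.1}
$$

We write $P,Q,P_*$ for the laws with densities $p,q,p_*$, and $P_n$ for the empirical law. Let $h(p)=\|\sqrt p-\sqrt{p_*}\|_2$. The identity $p-p_*=2\sqrt{p_*}(\sqrt p-\sqrt{p_*})+(\sqrt p-\sqrt{p_*})^2$ gives
$$
|(P-P_*)\varphi|\le 2h(p)\,(P_*|\varphi|^2)^{1/2}+h(p)^2\sup|\varphi| . \tag{2.2}
$$

Let $\mathcal M_r$ be the set of all $p_{r,G}$, with $G$ an arbitrary distribution on $(0,\infty)$. Its members are exactly the probability densities of the form
$$
p(x)=x^{r-1}A(x),\qquad A(x)=\int e^{-\lambda x}\,d\nu(\lambda), \tag{2.3}
$$
where $\nu$ is a positive measure on $(0,\infty)$. The correspondence is $d\nu=\lambda^r\,dG/\Gamma(r)$.

For $s\ge1$ and $0<\gamma\le1$, define
$$
\varphi_{s,\gamma}(x)=\int_{sx}^{2sx}t^{\gamma-1}e^{-t}\,dt=x^\gamma\int_s^{2s}v^{\gamma-1}e^{-vx}\,dv .
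$$
This function lies between $0$ and $\min(1,2e^{-sx/2})$, and it is at least $c$ on $[1/s,2/s]$. Hence, uniformly in $s$ and $\gamma$,
$$
cs^{-r_*}\le P_*\varphi_{s,\gamma}^2\le P_*\varphi_{s,\gamma}\le Cs^{-r_*}. \tag{2.4}
$$

Part (a) of the first lemma is the classical beta-gamma relation. Part (b) shows that raising the shape leaves room to perturb the density.

**Lemma 2.1.** *Let $p=p_{r,G}$.*

*(a) For $\delta>0$ we have $p=p_{r+\delta,G^\delta}$, where $G^\delta$ has density*
$$
\frac{\Gamma(r+\delta)}{\Gamma(r)\Gamma(\delta)}\,\lambda^{-r-1}\int_{v<\lambda}v^r(1-v/\lambda)^{\delta-1}\,dG(v). \tag{2.5}
$$
*In particular, $\mathcal M_r\subset\mathcal M_{r+\delta}$.*

*(b) If $0\le\tau\le\gamma\le1$ and $\varphi=\varphi_{s,\gamma}$, then $p(1-\tau\varphi)/(1-\tau P\varphi)\in\mathcal M_{r+\gamma}$.*

*Proof.* For (a), substitute $x^{-\delta}=\Gamma(\delta)^{-1}\int_0^\infty t^{\delta-1}e^{-tx}dt$ into $f(x;r,v)=x^{-\delta}\cdot x^\delta f(x;r,v)$, and put $\lambda=v+t$. For (b),
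$$
x^{-\gamma}\{1-\tau\varphi(x)\}=\int_0^\infty v^{\gamma-1}\Big\{\frac1{\Gamma(\gamma)}-\tau\mathbf 1(s\le v\le2s)\Big\}e^{-vx}\,dv .
$$
The integrand is nonnegative because $\gamma\le1/\Gamma(\gamma)$. A product of Laplace transforms of positive measures is again such a transform, so (2.3) applies. ∎

Set $G_*^0=G_*$. For $\delta>0$, the density $g_\delta$ of $G_*^\delta$ satisfies
$$
g_\delta(\lambda)\le C\delta\lambda^{-r_*-1}\qquad(\lambda\ge1,\ \delta\le R,\ R\text{ fixed}), \tag{2.6}
$$
$$
g_\delta(\lambda)\ge c\min(\delta,1)(1+\delta)^{r_*}\lambda^{-r_*-1}\qquad(\lambda\ge1+\delta). \tag{2.7}
$$
Indeed, $\Gamma(r_*+\delta)/\Gamma(\delta)$ is within constant factors of $\min(\delta,1)(1+\delta)^{r_*}$. For $v\le1/2$, the factor $(1-v/\lambda)^{\delta-1}$ is at most $2$ in the first range and at least $1/2$ in the second.

We also use Gauss quadrature (Gautschi, 2004). For a finite positive measure $\nu$ on a bounded interval, the $k$-point Gauss rule is a positive measure $\tilde\nu$ on that interval with at most $k$ atoms. It agrees with $\nu$ on polynomials of degree less than $2k$. If $\nu$ has at most $k$ support points, we take $\tilde\nu=\nu$. Otherwise, for smooth $F$,
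$$\int F\,d(\nu-\tilde\nu)=\frac{F^{(2k)}(\zeta)}{(2k)!}\int\pi_k^2\,d\nu$$
for some $\zeta$ in the closed interval, where $\pi_k$ is the monic polynomial whose zeros are the nodes. For a measure of mass $|\nu|$ on $(0,b]$, the error $\Delta(x)=\int e^{-\lambda x}d(\tilde\nu-\nu)$ therefore satisfies
$$
-|\nu|\frac{(bx)^{2k}}{(2k)!}\le\Delta(x)\le0,\qquad x|\Delta'(x)|\le2k|\nu|\frac{(bx)^{2k}}{(2k)!}. \tag{2.8}
$$

### 2.2 The sample and the fitted density

Put $x_n=(nL^2)^{-1/r_*}$, $z_n=4L/\lambda_0$ and $I_n=(x_n,z_n)$. Let $F_n$ and $F_*$ be the distribution functions of $P_n$ and $P_*$.

**Lemma 2.2.** *Almost surely, for all large $n$, the observations $X_1,\dots,X_n$ lie in $I_n$, their logarithms are at least $n^{-4}$ apart, and*
$$
|F_n(x)-F_*(x)|\le C\{(F_*(x)L/n)^{1/2}+L/n\}\quad\text{for all }x .
$$

*Proof.* Each claim follows from the Borel–Cantelli lemma. For the first, $P_*(I_n^c)\le C/(nL^2)$ is summable and $I_n$ increases to $(0,\infty)$. The second fails with probability $O(n^{-2})$, because $\log X_1$ has a bounded density. For the third, apply Bernstein's inequality at the $j/n$ quantiles of $F_*$ and use monotonicity between them. ∎

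The next lemma uses the familiar bracketing argument for likelihood ratios (compare Wong and Shen, 1995). Put $\eta_m=e^{-\lambda_0m/16}\,\mathbf 1(m<m_*)$.

**Lemma 2.3.** *An MLE exists almost surely. Fix $R\ge1$. Almost surely, for all large $n$,*
$$
h(\hat p)\le C(L^2n^{-1/2}+\eta_{m_n})
$$
*whenever $m_n\le L^3$ or $\hat r\le r_*+R$.*

*Proof.* **Existence.** On the scale $y=\log x$, a component has density
$$
c_r\exp\{-r(e^{y-\mu}-1-(y-\mu))\},\qquad\mu=\log(r/\lambda),\quad c_r=\frac{r^re^{-r}}{\Gamma(r)}\le\sqrt r .
$$
Let $d>0$ be the smallest gap between the $Y_i=\log X_i$. Since $m_n<n$, some $Y_i$ is at distance at least $d/2$ from all component locations $\mu_j$. The log-likelihood of the $Y_i$ is thus at most
$$\tfrac n2\log r-cr\min(d,1)^2 ,$$
which tends to $-\infty$ as $r\to0$ or $r\to\infty$. Allow $\mu_j=\pm\infty$, with component density zero. The maximum is then attained by compactness. A maximizer puts no weight at $\pm\infty$, since removing that weight and renormalizing would increase the likelihood.

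By the strong law applied to one fixed Gamma density, the maximum is eventually at least $-Cn$. Since $d\ge n^{-4}$ eventually, the last display also gives $\hat r\le n^{10}$ eventually.

**Brackets.** Consider all members of $\mathcal M_{r_*+R}$, together with all mixtures of order at most $L^3$ and shape in $[1,n^{10}]$. Let $g$ denote their densities on the $y$ scale. The interval $J_n=\log I_n$ has length $O(L)$. We claim that there are at most $e^{CL^4}$ nonnegative functions $\bar g$ such that each $g$ satisfies $g\le\bar g\le g+n^{-3}$ on $J_n$ for one of them.

In the first class, $g$ is analytic and uniformly bounded on $|\operatorname{Im}y|\le1$. On each unit interval, a Taylor polynomial of degree $O(L)$ about the midpoint, with bounded coefficients, approximates $g$ within $n^{-4}$. Rounding the $O(L^2)$ coefficients gives $e^{O(L^3)}$ functions.

In the second class, a component with $|\mu|\ge n$ is at most $n^{-4}$ on $J_n$, so we may take $|\mu_j|\le n$. The derivatives of $g$ in its $O(L^3)$ parameters are bounded by a power of $n$. Rounding these parameters gives $e^{O(L^4)}$ functions. This proves the claim.

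Extend each $\bar g$ by zero outside $J_n$, and let $g_*$ be the density of $Y_1$. By Markov's inequality and Borel–Cantelli, eventually every $\bar g$ satisfies
$$
\tfrac12\sum_i\log(\bar g/g_*)(Y_i)\le n\log\int\sqrt{\bar gg_*}+CL^4 .
$$
For the bracket of a density $p$, the integral is at most $1-h(p)^2/2+1/n$. Hence, uniformly over both classes,
$$
nh(p)^2\le\ell_n(p_*)-\ell_n(p)+CL^4 . \tag{2.9}
$$

**The maximum value.** It remains to show that $\ell_n(p_*)-\ell_n(\hat p)\le Cn\eta_m^2$ for $m=m_n$. This is clear if $m\ge m_*$. Otherwise, replace the measure $\nu$ of $p_*$ in (2.3) by its $m$-point Gauss rule, and call the resulting function $\tilde p$. Then $e^{-x/2}\le\tilde p/p_*\le1$. For $x\le m/2$, (2.8) gives $1-\tilde p/p_*\le e^{x/2}\{ex/(4m)\}^{2m}\le e^{-m}$. Therefore
$$
\log(p_*/\tilde p)(x)\le2e^{-m}+\tfrac x2\mathbf 1(x>m/2)\le C\eta_m^2e^{\lambda_0x/2}.
$$
Normalizing $\tilde p$ increases it and produces a mixture of order $m$. The strong law for $e^{\lambda_0X_i/2}$ finishes the proof. ∎

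### 2.3 Inequalities

For an integer $k\ge2$, let $S_k=\{z\ne0:|\arg z|\le\pi/2+1/k\}$. The following lemma converts closeness of densities into closeness of mixing distributions.

**Lemma 2.4.** *Let $a>0$. Suppose that $\psi$ is analytic on a neighbourhood of $S_k$ and that $|\psi(z)|\le\min(|z|/a,\,a/|z|)^{r_*}$ on $S_k$. For any $\delta\ge0$ and any $G$, with $h=h(p_{r_*+\delta,G})$,*
$$
\Big|\int\psi\,d(G-G_*^\delta)\Big|\le Ck^2\Big\{h\Big(\frac{1+\delta}{a}\Big)^{r_*/2}+h^2\Big\}.
$$

*Proof.* Let $r=r_*+\delta$ and $\sigma\in[-3r_*/4,0]$. Rotate the path of the Mellin transform $\tilde\psi(s)=\int_0^\infty\psi(\lambda)\lambda^{s-1}d\lambda$ to a boundary ray of $S_k$. This gives
$$|\tilde\psi(\sigma+it)|\le Ca^\sigma e^{-(\pi/2+1/k)|t|}.$$
The quantity $|\Gamma(v)/\Gamma(v+it)|^2=\prod_{j\ge0}\{1+t^2/(v+j)^2\}$ decreases in $v>0$, and $r+\sigma\ge r_*/4$. Stirling's formula therefore yields
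$$
\Big|\frac{\Gamma(r)}{\Gamma(r+\sigma+it)}\Big|\le C(1+\delta)^{-\sigma}(1+|t|)^{1/2}e^{\pi|t|/2}.
$$
Define
$$
\varphi(x)=\frac1{2\pi}\int_{\mathbb R}\tilde\psi(\sigma+it)\,x^{\sigma+it}\frac{\Gamma(r)}{\Gamma(r+\sigma+it)}\,dt .
$$
By Cauchy's theorem, $\varphi$ does not depend on $\sigma$. The two extreme values of $\sigma$ give
$$|\varphi(x)|\le Ck^2\min\{1,(ax/(1+\delta))^{-3r_*/4}\}.$$
By (2.1), $P_*|\varphi|^2\le Ck^4\{(1+\delta)/a\}^{r_*}$.

Taking $\sigma=0$, Fubini's theorem and Mellin inversion show that $\int\varphi(x)f(x;r,\lambda)\,dx=\psi(\lambda)$. Since $p_*=p_{r,G_*^\delta}$, the integral in the lemma equals $\int\varphi\,(p_{r,G}-p_*)$. Now apply (2.2). ∎

We build $\psi$ from three kinds of factors. The first two are
$$
w(z)=z^{r_*}(1+z)^{-2r_*},\qquad\zeta(z)=z/(1+z).
$$
On $S_k$ we have $|w(z)|\le C\min(|z|,1/|z|)^{r_*}$ and $|\zeta(z)|\le1/\cos(1/k)$. In particular, $|\zeta|^j\le2$ there for $0\le j\le k$.

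The third is a squared Blaschke product with at most $k$ factors,
$$
B(z)=\prod_j\Big(\frac{z-b_j}{z+b_j}\Big)^2,\qquad b_j>0 . \tag{2.10}
$$
The inequality $(1+t)/(1-t)\le e^{3t}$ for $0\le t\le1/2$ gives
$$
|B|\le e^3\ \text{ on }S_k,\qquad|B(z)|\ge e^{-6}\ \text{ if }|\arg z|=\tfrac\pi2-\tfrac1k\ \text{ or }\ |z|\ge k\max_jb_j . \tag{2.11}
$$
On the positive axis,
$$
-\log B(e^u)=\sum_j\kappa(u-\log b_j),\qquad\kappa(u)=2\log\coth\frac{|u|}2,\qquad\int_{\mathbb R}\kappa=\pi^2 . \tag{2.12}
$$
The last identity follows by integrating $\kappa(u)=4\sum_{j\text{ odd}}e^{-j|u|}/j$. It is the source of the constant $\pi$ in the rate.

**Lemma 2.5.** *Fix $R$. If $0\le\delta\le R$, $a\ge k\ge2$ and $h=h(p_{r_*+\delta,G})$, then*
$$
G([a,ea])\le C\{2^{-k}+\delta a^{-r_*}\log(ea)+k^2(ha^{-r_*/2}+h^2)\}.
$$

*Proof.* Take $\psi(\lambda)=\zeta(\lambda)^kw(\lambda/a)$. It is nonnegative on $(0,\infty)$, at least $c$ on $[a,ea]$, and at most $2^{-k}$ on $(0,1]$. By (2.6), $\int\psi\,dG_*^\delta\le2^{-k}+C\delta a^{-r_*}\log(ea)$. Apply Lemma 2.4. ∎

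**Lemma 2.6.** *Fix $R$ and $K$. Let $0\le\delta\le R$ and $r=r_*+\delta$, and let $p=x^{r-1}A\in\mathcal M_r$ satisfy $h(p)\le L^4n^{-1/2}$. There is a constant $\Lambda\ge1$ such that, for large $n$,*
$$
A(x)\gtrsim x^{-\delta}\quad(L^{-K}x_n\le x\le1),\qquad A(x)\ge ce^{-\Lambda x}\quad(x\ge1),
$$
*and $x|A'(x)|\le CL\,A(x)$ on $I_n$.*

*Proof.* Let $x'=(L^9/n)^{1/r_*}$. For $x'\le x\le2$ we have $P_*[x,2x]\ge cx^{r_*}\ge cL\,h(p)^2$, so $P[x,2x]\ge cx^{r_*}$ by (2.2). Since $A$ decreases, $P[x,2x]\le Cx^rA(x)$. Thus $A(x)\ge cx^{-\delta}$ on $[x',2]$. For $x<x'$, use $A(x)\ge A(x')$.

Next, $A(x)\le Cx^{-r}$ for all $x$, because $xf(x;r,\lambda)\le\sqrt r$. The function $A$ is log-convex, so $A(x)\ge A(2)\{A(2)/A(1)\}^{x-2}$ for $x\ge2$. This gives the second bound. Log-convexity also gives $x|A'(x)|/A(x)\le2\log\{A(x/2)/A(x)\}$, which is $O(L)$ on $I_n$ by the preceding bounds. ∎

## 3. Range of the fitted shape parameter

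Lemma 2.3 places the fitted density close to $p_*$. To locate $\hat r$, we establish three facts.

1. A mixture of order $m$ that is close to $p_*$ has shape close to $r_*$.
2. The likelihood of a mixture close to $p_*$ can be increased by raising its shape and allowing a continuous mixing distribution.
3. That mixing distribution can be replaced by a discrete one, with an explicit number of atoms, at a negligible cost in likelihood.

The first fact bounds the error from above. The other two show that a mixture whose shape is too small for its permitted order cannot be the MLE.

**Lemma 3.1.** *(a) If $r>r_*$ and $G\in\mathbb G_m$, then*
$$\min(1,r-r_*)\le Cm^2e^{\pi\sqrt{r_*m}}\,h(p_{r,G}).$$

*(b) If $r<r_*$, $G$ is arbitrary and $h(p_{r,G})\le\varepsilon$, then $r_*-r\le C\varepsilon\log^{r_*+2}(e+1/\varepsilon)$.*

*Proof.* (a) Put $\delta=r-r_*$, $h=h(p_{r,G})$, $T=\pi\sqrt{r_*m}$ and $U=\lceil2T/r_*\rceil$. Let $B$ be the product (2.10) whose zeros are the atoms of $G$. By Jensen's inequality and (2.12),
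$$
\frac1U\int_0^Ue^{-r_*v/2}B((1+\delta)e^v)\,dv\ge\exp\Big(-\frac{r_*U}4-\frac{\pi^2m}U\Big)\ge ce^{-T}.
$$
Hence there is an integer $u\in[0,2T/r_*]$ with $\int_u^{u+1}B((1+\delta)e^v)\,dv\ge ce^{r_*u/2-T}$.

Set $a=(1+\delta)e^u$ and $\psi(\lambda)=B(\lambda)w(\lambda/a)$. Then $\int\psi\,dG=0$, while (2.7) gives
$$\int\psi\,dG_*^\delta\ge c\min(\delta,1)e^{-r_*u/2-T}.$$
By (2.11) and Lemma 2.4 with $k=m+1$, the same integral is at most $Cm^2(he^{-r_*u/2}+h^2)$. Since $e^{r_*u/2}\le e^T$, we obtain $\min(\delta,1)\le Cm^2(he^T+h^2e^{2T})$. This proves (a) when $he^T\le1$, and (a) is trivial otherwise.

(b) We may assume that $\varepsilon$ is small. By Lemma 2.1(a) we may also assume $r\ge r_*/2$, at the cost of a factor $2$.

Under $p_{r,G}$, the latent rate equals $Z/X$, where $Z$ has density $f(\cdot\,;r,1)$. The laws of $Z$ are uniformly tight in $(0,\infty)$, and the law of $X$ is within $\varepsilon$ of $P_*$ in total variation. Thus $G([1/K,K])\ge1/2$ for a constant $K\ge1$.

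Let $\delta=r_*-r$. By (2.5), the density of $G^\delta$ is at least $c\delta\lambda^{-r_*-1}$ for $\lambda\ge2K$. Apply Lemma 2.5 to the representation $p_{r,G}=p_{r_*,G^\delta}$, whose shape is $r_*$, with $a=k=\lceil2K+\log_2(1/\varepsilon)\rceil$. It gives $c\delta k^{-r_*}\le Ck^2\varepsilon$. ∎

**Lemma 3.2.** *(a) Fix $R\ge1$. There is a constant $K$ such that the following holds almost surely for all large $n$. For every $p\in\mathcal M_{r_*+R}$ with $h(p)\le L^3n^{-1/2}$, there is $q\in\mathcal M_{r_*+R+1}$ with*
$$h(q)\le L^4n^{-1/2},\qquad\ell_n(q)\ge\ell_n(p)+L^{-K}.$$

*(b) There is a constant $K_0$ such that, for any deterministic $\delta=\delta_n\in[n^{-1/2},L^{-K_0}]$, the following holds with probability tending to one. For every $p\in\mathcal M_{r_*+\delta}$ with $h(p)\le L^3n^{-1/2}$, there is $q\in\mathcal M_{r_*+\delta L^{K_0}}$ with*
$$h(q)\le L^4n^{-1/2},\qquad\ell_n(q)\ge\ell_n(p)+c.$$

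*Proof.* In both parts we take $q=p(1-\tau\varphi)/(1-\tau P\varphi)$, where $\varphi=\varphi_{s,\gamma}$, $\tau\le\gamma$ and $\tau\varphi\le1/2$. By Lemma 2.1(b), this raises the shape by $\gamma$. Moreover,
$$
\ell_n(q)-\ell_n(p)\ge n\tau(P-P_n)\varphi-n\tau^2P_n\varphi^2 . \tag{3.1}
$$
We also have
$$
\|\sqrt q-\sqrt p\|_2^2\le\int\frac{(q-p)^2}p\le4\tau^2P\varphi^2\le C\tau^2s^{-r_*}+8h(p)^2 .
$$
Both of our choices will satisfy $\tau^2s^{-r_*}\le1/n$, and the bound on $h(q)$ follows.

(a) Take $\tau=\gamma=1$ and $s=L^2/x_n$, so that $\varphi=e^{-sx}-e^{-2sx}\le1/4$. Lemma 2.2 gives $P_n\varphi\le e^{-L^2}$. Lemma 2.6 gives
$$P\varphi\ge cs^{-r_*-R}A(2/s)\gtrsim s^{-r_*}\gtrsim1/n.$$
The claim follows from (3.1).

(b) We first show that $P\varphi$ cannot be much smaller than $P_*\varphi$. Specifically, there is a constant $b>0$ such that, for large $n$,
$$
(P-P_*)\varphi_{s,\gamma}\ge-L^b\delta s^{-r_*}. \tag{3.2}
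$$
This holds uniformly over $\delta\in[n^{-1/2},1]$, $\gamma\in(0,1]$, $1\le s\le n^{1/r_*}$, and $p\in\mathcal M_{r_*+\delta}$ with $h(p)\le L^3n^{-1/2}$.

Write $r=r_*+\delta$ and $p=p_{r,G}$. Then $P\varphi=\int\psi\,dG$, where
$$
\psi(\lambda)=\frac{\Gamma(r+\gamma)}{\Gamma(r)}\int_s^{2s}\frac{v^{\gamma-1}\lambda^r}{(\lambda+v)^{r+\gamma}}\,dv .
$$
On $S_2$ we have $|\psi(z)|\le C\min(1,|z|/s)^{r_*}$. Let $k=\lceil2L\rceil$, $J=\lceil2r_*\rceil$ and $\chi=(1-\zeta^k)^J$. On $S_k$, $|1-\zeta^k|\le2k/|1+z|$, and hence
$$|\psi\chi|\le Ck^Js^{-r_*}\min(|z|,1/|z|)^{r_*}.$$
Lemma 2.4 with $a=1$ gives $|\int\psi\chi\,d(G-G_*^\delta)|\lesssim n^{-1/2}s^{-r_*}$.

On the positive axis, $\psi\ge0$ and $0\le\chi\le1$. On $(0,1]$, $1-\chi\le J/n$. So (2.6) gives
$$\int\psi(1-\chi)\,dG_*^\delta\le Cs^{-r_*}\{n^{-1}+\delta\log(es)\}\lesssim\delta s^{-r_*}.$$
These two estimates and $\int\psi\,dG\ge\int\psi\chi\,dG$ prove (3.2).

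Now put $K_0=b+3$ and $\gamma=\delta L^{b+2}\le1/L$. For $t\in[b+1,b+2]$, define
$$\sigma_t=(\sqrt n\,\delta L^t)^{-1},\qquad s_t=\sigma_t^{-2/r_*},\qquad\varphi_t=\varphi_{s_t,\gamma}.$$
Then $Ln^{-1/2}\le\sigma_t\le1/L$. By (2.4), the standard deviation of $\varphi_t(X_1)$ lies between $c_1\sigma_t$ and $C\sigma_t$ for a constant $c_1>0$. For $t<t'$, the correlation between $\varphi_t(X_1)$ and $\varphi_{t'}(X_1)$ is $O(\sigma_{t'}/\sigma_t)=O(L^{t-t'})$.

Fix $N$ distinct values of $t$. The functions $\varphi_t$ are bounded and $n\sigma_t^2\to\infty$. By the Lindeberg theorem, the $N$ standardized empirical means converge jointly to independent standard normal variables. The probability that none of them is below $-1$ tends to $\Phi(1)^N$, where $\Phi$ is the standard normal distribution function. Since $N$ is arbitrary, with probability tending to one there is a $t\in[b+1,b+2]$ with
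$$(P_n-P_*)\varphi_t\le-c_1\sigma_tn^{-1/2}.$$

For this $t$, the right side of (3.2) is at least $-\sigma_tn^{-1/2}/L$. Hence $(P-P_n)\varphi_t\ge c_1\sigma_tn^{-1/2}/2$ for all the densities $p$ under consideration. Also $P_n\varphi_t^2\le P_n\varphi_t\le P_*\varphi_t\le C\sigma_t^2$. Take $\tau=c_2/(\sigma_t\sqrt n)$ with $0<c_2\le1$, so that $\tau\le\gamma$. By (3.1), the gain is at least $c_1c_2/2-Cc_2^2$, which is positive for small $c_2$. Finally, $\delta+\gamma\le\delta L^{K_0}$. ∎

The next lemma is the counterpart of Lemma 3.1(a), and it has the same constant.

**Lemma 3.3.** *Fix $R\ge1$ and $K$. Almost surely, for all large $n$, the following holds. Let $n^{-1/2}\le\delta\le R$ and $r=r_*+\delta$, and let $q\in\mathcal M_r$ satisfy $h(q)\le L^4n^{-1/2}$. Then there is a distribution $\tilde G$ with at most*
$$
\frac{\log^2(\sqrt n\,\delta)}{\pi^2r_*}+CL\log L
$$
*support points such that $\ell_n(p_{r,\tilde G})\ge\ell_n(q)-L^{-K}$.*

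*Proof.* We work on the event of Lemma 2.2; the argument is otherwise deterministic. Let $D$ be a large constant, chosen at the end. The powers of $L$ hidden in $\lesssim$ will not depend on $D$.

Write $q=p_{r,G}=x^{r-1}A$, with $\nu$ as in (2.3), and take $\Lambda$ from Lemma 2.6. Put
$$T=\log(\sqrt n\,\delta),\qquad U=\lceil\log(L^2/x_n)\rceil .$$
Then $0\le T\le L/2+C$, $U=O(L)$ and $e^{r_*U}\lesssim n$. Split $\nu$ into its restrictions $\nu_1,\nu_2,\nu_3$ to
$$(0,\Lambda+1],\qquad(\Lambda+1,\Lambda+e^U],\qquad(\Lambda+e^U,\infty).$$
Let $\mu$ be the image of $\nu_2$ under $s=\lambda-\Lambda$. Most of the work is to discretize $\mu$.

**Step 1: a product that is small where $\mu$ is large.** Define the nonincreasing function
$$
H(v)=(T-r_*v/2)_++L\,\mathbf 1(v\le4\log L)+D\log L,\qquad-\log L\le v\le U+\log L .
$$
It is at most $2L$ for large $n$. Let $v_1,\dots,v_k$ be the points at which $\pi^{-2}\int_{-\log L}^vH$ is a positive integer. Since $\int_0^\infty(T-r_*v/2)_+\,dv=T^2/r_*$,
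$$
2\le k\le\frac{T^2}{\pi^2r_*}+C(1+D)L\log L\le L^3 . \tag{3.3}
$$
Let $B$ be the product (2.10) with $b_j=e^{v_j}$.

The function $\bar\kappa=\min(\kappa,2\log L)$ has total variation $4\log L$. We have $\kappa(t)\le Ce^{-|t|}$ for $|t|\ge1$, and the set $\{\kappa>y\}$ has length $4\operatorname{artanh}(e^{-y/2})$. Consequently $\int_{|t|\le\log L}\bar\kappa\ge\pi^2-C/L$.

The counting function of the $v_j$ differs from $\pi^{-2}\int_{-\log L}^vH$ by at most one. Integration by parts therefore gives, for $0\le u\le U$,
$$
-\log B(e^u)\ge\frac1{\pi^2}\int\bar\kappa(u-v)H(v)\,dv-4\log L\ge H(u+\log L)-C\log L . \tag{3.4}
$$

For an integer $0\le j<U$, let $G_j=G((\Lambda+e^j,\Lambda+e^{j+1}])$. If $j\ge2\log L$, apply Lemma 2.5 with $a=\Lambda+e^j$ and with $\lceil2L\rceil$ in place of $k$. This gives
$$
G_j\lesssim\delta e^{-r_*j}+n^{-1/2}e^{-r_*j/2}+n^{-1}\lesssim n^{-1/2}e^{-r_*j/2}\exp\{(T-r_*j/2)_+\}.
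$$
If $j<2\log L$, then $G_j\le1\lesssim n^{-1/2}e^{-r_*j/2}e^L$. Since $\mu((e^j,e^{j+1}])\le Ce^{rj}G_j$, (3.4) yields in both cases
$$
\int_{(e^j,e^{j+1}]}B\,d\mu\lesssim L^{-D}n^{-1/2}e^{(r-r_*/2)j}.
$$
Fix an even integer $J>r_*+R$. For $l=0,\dots,U$, put $\Omega_l(s)=B(s)(1+se^{-l})^{-J}$. Summing over $j$ gives
$$
\int\Omega_l\,d\mu\lesssim L^{-D}n^{-1/2}e^{(r-r_*/2)l}. \tag{3.5}
$$

**Step 2: a rational Gauss rule.** Let
$$V(s)=\prod_{j=1}^k(s+b_j)^2\prod_{l=0}^U(s+e^l)^J.$$
This polynomial has degree $2N$, where $N=k+J(U+1)/2$. Let $\tilde\mu$ be $V$ times the $N$-point Gauss rule of $\mu/V$. It is a positive measure on $[1,e^U]$ with at most $N$ atoms. It agrees with $\mu$ on the space $\mathcal V$ of rational functions that vanish at infinity and whose denominators divide $V$. This space contains $\Omega_l$. For $\operatorname{Re}z\ge0$, it also contains the function $s\mapsto\{\Omega_l(z)-\Omega_l(s)\}/(z-s)$.

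Let $\mathcal C$ be the boundary of the sector $\{|z|\le kLe^U,\ |\arg z|\le\pi/2-1/k\}$. By (2.11), $|B|\ge e^{-6}$ on $\mathcal C$. For entire $F$ and $s\in[1,e^U]$, Cauchy's formula gives
$$
F(s)=\frac1{2\pi i}\oint_{\mathcal C}\frac{F(z)}{\Omega_l(z)}\,\frac{\Omega_l(z)-\Omega_l(s)}{z-s}\,dz+\frac{\Omega_l(s)}{2\pi i}\oint_{\mathcal C}\frac{F(z)\,dz}{\Omega_l(z)(z-s)} .
$$
The first term belongs to $\mathcal V$. In the second, $|z-s|\ge c(1+|z|)$, so $\oint|dz|/|z-s|\le CL$. Since $\Omega_l\ge0$ on $[1,e^U]$ and $\int\Omega_l\,d\tilde\mu=\int\Omega_l\,d\mu$,
$$
\Big|\int F\,d(\tilde\mu-\mu)\Big|\le CL\,\sup_{\mathcal C}|F/\Omega_l|\int\Omega_l\,d\mu . \tag{3.6}
$$

Given $x>0$, take $F(z)=e^{-zx}$ or $F(z)=zxe^{-zx}$, and take
$$l=l(x)=\min\{U,\lceil\log\max(1,1/x)\rceil\}.$$
On $\mathcal C$, either $e^{-l}\le x$ or $|z|e^{-l}\le kL$. In both cases,
$$
|F(z)/\Omega_l(z)|\le C(1+|z|x)e^{-|z|x/(2k)}(1+|z|e^{-l})^J\lesssim1 .
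$$
Let $\tilde\nu_2$ be $\tilde\mu$ shifted back by $\Lambda$, and put $\Delta_2(x)=\int e^{-\lambda x}d(\tilde\nu_2-\nu_2)$. By (3.5) and (3.6), for all $x>0$,
$$
|\Delta_2(x)|+x|\Delta_2'(x)|\lesssim L^{-D}n^{-1/2}(1+x)e^{-\Lambda x}e^{(r-r_*/2)l(x)} . \tag{3.7}
$$

**Step 3: the other two pieces.** By Lemma 2.6, $A\ge n^{-C_1}$ on $I_n$ for some constant $C_1$. Replace $\nu_1$ by its Gauss rule $\tilde\nu_1$ with $\lceil C_2L\rceil$ points. The mass of $\nu_1$ is bounded and $z_n=O(L)$. So, if $C_2$ is large, (2.8) shows that the error $\Delta_1$ satisfies $|\Delta_1|+x|\Delta_1'|\le n^{-C_1-1}$ on $I_n$. Also $\Delta_1\le0$ everywhere.

We discard $\nu_3$. Since $e^Ux_n\ge L^2$, on $I_n$ we have
$$\int(1+\lambda x)e^{-\lambda x}d\nu_3\le Cx_n^{-r}e^{-L^2/2}\le n^{-C_1-1}.$$

Define
$$
\tilde q(x)=x^{r-1}\int e^{-\lambda x}d(\tilde\nu_1+\tilde\nu_2),\qquad\xi=\tilde q/q-1,\qquad\omega(x)=n^{-1/2}\min(x,1)^{-r_*/2}.
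$$
The bounds just obtained, (3.7) and Lemma 2.6 give
$$
|\xi(x)|+x|\xi'(x)|\lesssim L^{-D}\omega(x)\qquad(x\in I_n). \tag{3.8}
$$
Since $\omega\le L$ on $I_n$, we have $|\xi|\le1/2$ there when $D$ is large.

Everywhere, $\tilde q-q\le x^{r-1}|\Delta_2|$. By (3.7), therefore,
$$
\int_{I_n^c}(\tilde q-q)_+\lesssim L^{-D}n^{-1/2}\{x_n^re^{(r-r_*/2)U}+e^{-\Lambda z_n}\}\lesssim L^{-D}/n . \tag{3.9}
$$
With $Z=\int\tilde q$, the density $\tilde q/Z$ has the form $p_{r,\tilde G}$. The distribution $\tilde G$ has at most $k+O(L)$ atoms, which by (3.3) is the required number.

**Step 4: the loss in likelihood.** Use $\log Z\le Z-1$ and $\log(1+\xi)\ge\xi-\xi^2$ to get
$$
\ell_n(p_{r,\tilde G})-\ell_n(q)\ge n\int_{I_n}\xi\,d(P_n-Q)-nP_n\xi^2-n\int_{I_n^c}(\tilde q-q)_+ . \tag{3.10}
$$
Let $F_q$ be the distribution function of $Q$. On $I_n$ we have $F_*\le C/(n\omega^2)$ and $\omega\le L$. Lemma 2.2 and (2.2) then give
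$$
|F_n-F_q|\lesssim\frac1{n\omega},\qquad F_n\lesssim\frac1{n\omega^2}\qquad\text{on }I_n .
$$
Integrate the first term of (3.10) by parts. By (3.8), its absolute value is $\lesssim L^{-D}\{1+\log(z_n/x_n)\}\lesssim L^{-D}$.

For the second term, split $I_n$ into $O(L)$ dyadic intervals, on each of which $\omega$ varies by a bounded factor. This gives $nP_n\omega^2\lesssim1$, and hence $nP_n\xi^2\lesssim L^{-2D}$. The third term is bounded by (3.9). The total loss is thus at most $L^{C-D}$ with $C$ independent of $D$, and we choose $D\ge C+K$. ∎

## 4. Rate of convergence and consistency of the MLE

As in He and Chen (2022a), the MLE is *strongly consistent* if, almost surely, $\hat r\to r_*$ and $\hat G\to G_*$ weakly. This does not depend on whether $G$ describes rates or scales. To measure the error of $\hat G$, we use
$$
W_2^2(G,G')=\inf\mathbb E\min\{1,|\log\lambda-\log\lambda'|^2\},
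$$
where the infimum is over couplings of $\lambda\sim G$ and $\lambda'\sim G'$. Recall that $L=\log n$, and define
$$
\rho_n(m)=\frac{\exp(\pi\sqrt{r_*m})}{\sqrt n},\qquad M_n=\frac{L^2}{4\pi^2r_*}.
$$
Thus $\rho_n(M_n)=1$.

**Theorem 4.1.** *Let the observations be IID from $p_{r_*,G_*}$, where $G_*$ has compact support in $(0,\infty)$ consisting of $m_*\le\infty$ points. There are constants $c,C>0$, depending only on $(r_*,G_*)$, such that the following statements hold for every deterministic sequence $1\le m_n<n$ and every choice of the MLE over $(0,\infty)\times\mathbb G_{m_n}$.*

*(a) Almost surely, for all large $n$,*
$$\min(1,|\hat r-r_*|)\le L^C\rho_n(m_n)+Ce^{-cm_n}\mathbf 1(m_n<m_*).$$

*(b) If $m_n\ge CL\log L$ for large $n$, then with probability tending to one,*
$$\hat r-r_*\ge\min\{1,\ \rho_n(m_n-CL\log L)\}.$$

*(c) If $\liminf m_n\ge m_*$ and $m_n\le M_n-CL\log L$ for large $n$, the MLE is strongly consistent.*

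*(d) If $(m_n-M_n)/(L\log L)\to\infty$, then almost surely $\hat r\to\infty$, and the mean fitted scale $\int\lambda^{-1}d\hat G$ tends to $0$.*

When $m_*=\infty$, the first condition in (c) means $m_n\to\infty$. The theorem of He and Chen (2022a) is the case of (c) in which $m_n$ is constant.

**Corollary 4.1.** *(a) If $m_n/M_n\to\beta\in(0,1)$, there is a constant $C'$ such that, with probability tending to one,*
$$
L^{-C'}\rho_n(m_n)\le\hat r-r_*\le L^{C'}\rho_n(m_n).
$$
*If $m_*<\infty$, the same two bounds hold for $W_2^2(\hat G,G_*)$.*

*(b) If $m_n/(L\log L)\to\infty$ and $\limsup m_n/M_n<1$, then*
$$\frac{\log(\sqrt n\,|\hat r-r_*|)}{\pi\sqrt{r_*m_n}}\to1\quad\text{in probability.}$$

*(c) If $m_*<\infty$ and $m_n=m\ge m_*$ is fixed, there is a constant $C'$ such that, almost surely for all large $n$,*
$$|\hat r-r_*|+W_2^2(\hat G,G_*)\le L^{C'}n^{-1/2}.$$

The proofs occupy the next three subsections. Enlarging $C$ weakens each part of the theorem, so we may prove the parts with different constants.

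### 4.1 Upper bound and consistency

*Proof of Theorem 4.1(a).* If $m_n>L^3$, then $\rho_n(m_n)\ge1$ for large $n$ and there is nothing to prove. Otherwise, Lemma 2.3 gives $h(\hat p)\le C(L^2n^{-1/2}+\eta_{m_n})$. Apply Lemma 3.1(a) if $\hat r>r_*$, and Lemma 3.1(b) if $\hat r<r_*$. The term $L^2n^{-1/2}$ contributes at most $L^C\rho_n(m_n)$. The term $\eta_m$ contributes at most
$$Cm^{r_*+2}e^{\pi\sqrt{r_*m}}\eta_m\le Ce^{-cm}\mathbf 1(m<m_*).\qquad∎$$

*Proof of Theorem 4.1(c).* If $m_n\le M_n-C_1L\log L$, concavity of the square root gives $\rho_n(m_n)\le L^{-\pi^2r_*C_1}$. The condition $\liminf m_n\ge m_*$ makes the second term in (a) tend to zero. So $\hat r\to r_*$ almost surely when $C_1$ is large. Lemma 2.3 also gives $h(\hat p)\to0$.

For real $t$,
$$
\int\lambda^{-it}\,dG(\lambda)=\frac{\Gamma(r)}{\Gamma(r+it)}\int x^{it}p_{r,G}(x)\,dx . \tag{4.1}
$$
Hence the characteristic function of $\log\lambda$ under $\hat G$ converges to that under $G_*$. Lévy's continuity theorem gives $\hat G\to G_*$ weakly. ∎

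### 4.2 Lower bound and divergence

In this subsection $m_n\ge cL\log L$, so $\eta_{m_n}=o(n^{-1/2})$. For each fixed $R\ge1$, Lemma 2.3 shows that, almost surely for large $n$,
$$
\hat r\le r_*+R\quad\Longrightarrow\quad h(\hat p)\le L^3n^{-1/2}. \tag{4.2}
$$

*Proof of Theorem 4.1(d).* Fix an integer $R\ge1$ and suppose $\hat r\le r_*+R$. By (4.2) and Lemma 3.2(a), some $q\in\mathcal M_{r_*+R+1}$ has $h(q)\le L^4n^{-1/2}$ and $\ell_n(q)\ge\ell_n(\hat p)+L^{-K}$.

Apply Lemma 3.3 to $q$ with tolerance $L^{-K-1}$. It produces a mixture whose likelihood exceeds that of $\hat p$ and whose order is at most
$$\frac{\{L/2+\log(R+1)\}^2}{\pi^2r_*}+CL\log L\le M_n+C_RL\log L .$$
This is impossible if that order is permitted. Thus, almost surely for large $n$,
$$
m_n\ge M_n+C_RL\log L\quad\Longrightarrow\quad\hat r>r_*+R . \tag{4.3}
$$
Since $R$ is arbitrary, $\hat r\to\infty$.

Write $\hat G=\sum_j\alpha_j\delta_{\lambda_j}$ with $\alpha_j>0$, and let $w_{ij}=\alpha_jf(X_i;\hat r,\lambda_j)/\hat p(X_i)$. The likelihood equations are $\sum_iw_{ij}=n\alpha_j$ and $\sum_iw_{ij}(\hat r/\lambda_j-X_i)=0$. Summing over $j$ gives $\int\lambda^{-1}d\hat G=\bar X_n/\hat r\to0$. ∎

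*Proof of Theorem 4.1(b).* Let $C_1$ be large, and put $m'=m_n-C_1L\log L\ge0$ and $\delta=\rho_n(m')\ge n^{-1/2}$. Take $K_0$ from Lemma 3.2(b). We treat separately the indices $n$ in the following two cases. The constant $C_2$ below does not depend on $C_1$.

First suppose $\delta\le L^{-K_0}$, and work on the event of Lemma 3.2(b). If $\hat r\le r_*+\delta$, then by (4.2) that lemma supplies $q\in\mathcal M_{r_*+\delta L^{K_0}}$ with $h(q)\le L^4n^{-1/2}$ and $\ell_n(q)\ge\ell_n(\hat p)+c$. Lemma 3.3 with $R=K=1$ then produces a mixture whose likelihood exceeds that of $\hat p$. Because $\pi\sqrt{r_*m'}\le L/2$, its order is at most
$$
\frac{(\pi\sqrt{r_*m'}+K_0\log L)^2}{\pi^2r_*}+CL\log L\le m'+C_2L\log L .
$$
This is at most $m_n$ when $C_1\ge C_2$, a contradiction. Hence $\hat r>r_*+\delta$ with probability tending to one.

Next suppose $\delta>L^{-K_0}$. Then $\pi\sqrt{r_*m'}>L/2-K_0\log L$, so $m_n\ge M_n+(C_1-C_2)L\log L$. For large $C_1$, (4.3) with $R=1$ gives $\hat r>r_*+1$. ∎

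### 4.3 Proof of the corollary

The assertions about $\hat r$ follow from Theorem 4.1(a) and (b), together with
$$0\le\sqrt m-\sqrt{m-CL\log L}\le CL\log L/\sqrt m.$$
For the assertions about $\hat G$, Lemma 2.3 gives $h(\hat p)\le CL^2n^{-1/2}$. It therefore suffices to prove that
$$
c\delta-Ch\le W_2^2(G,G_*)\le C(|\delta|+h) \tag{4.4}
$$
whenever $m_*<\infty$, $|\delta|\le r_*/2$ and $h=h(p_{r_*+\delta,G})$.

Regard the mixing distributions as laws of $u=\log\lambda$, and let $u_1,\dots,u_{m_*}$ be the atoms of $G_*$. Let $\Psi$ be the Fourier transform of a fixed finite complex measure on $[-1,1]$. By (4.1),
$$
\Big|\int\Psi\,d(G-G_*)\Big|\le C(|\delta|+h),\qquad\Big|\int\Psi\,d(G-G_*^\delta)\Big|\le Ch\quad\text{if }\delta>0. \tag{4.5}
$$
One such function is
$$\Psi_0(u)=\prod_j\Big\{1-\frac{\sin((u-u_j)/m_*)}{(u-u_j)/m_*}\Big\}.$$
It is within constant factors of $d(u)^2$, where $d(u)=\min(1,\min_j|u-u_j|)$.

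Hermite interpolation in $e^{i\epsilon u}$, for a small fixed $\epsilon>0$, gives further such functions $\Psi_j$ with $\Psi_j(u_l)=\mathbf 1(l=j)$ and $\Psi_j'(u_l)=0$ for all $l$. Partition the line into cells $E_j$ according to the nearest atom $u_j$. Then $|\Psi_j-\mathbf 1_{E_j}|\le Cd^2$. The first bound in (4.5) now yields
$$
\int d^2\,dG+\sum_j|G(E_j)-G_*(E_j)|\le C(|\delta|+h).
$$
Transport as much mass as possible from each $E_j$ to $u_j$. The remaining mass costs at most one per unit, which proves the upper bound in (4.4).

The lower bound is trivial if $\delta\le0$. If $\delta>0$, the second bound in (4.5) and (2.7) give
$$
W_2^2(G,G_*)\ge\int d^2\,dG\ge c\int\Psi_0\,dG\ge c\int\Psi_0\,dG_*^\delta-Ch\ge c\delta-Ch .\qquad∎
$$

## 5. Discussion

A structural shape keeps the Gamma mixture likelihood bounded at every order below $n$, but it protects the parameter estimates only up to order about $M_n$. Surplus components push the fitted shape upward by an amount whose exponent depends on the true distribution only through $r_*$.

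The fitted density gives no warning of this. By Lemma 2.3, its Hellinger error is $O(L^2n^{-1/2})$ for $CL\le m_n\le L^3$, a range that includes orders at which $\hat r\to\infty$. The polynomial loss is avoidable, however. The choice $m_n=\lceil L^{3/2}\rceil$ gives strong consistency and $|\hat r-r_*|\le n^{-1/2+o(1)}$ for every $r_*$ and every compactly supported $G_*$.

The results have several limitations. The lower bound in Theorem 4.1(b) holds in probability, and only for orders above $CL\log L$. The powers of $\log n$ are not optimized, and the behaviour within $O(L\log L)$ of $M_n$ is not determined. Since $L\log L$ is not small relative to $M_n$ at ordinary sample sizes, $M_n$ should not be used as a numerical rule for choosing the order. Finally, Lemma 2.1(a) shows that some condition on $G_*$ is needed to identify $r_*$, although compact support may be more than is necessary.
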